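\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PE}{\widetilde{\mathbb{E}}}
\newcommand{\ER}{\mathcal{G}}

\begin{document}

\title{Logarithmic gap of sum-of-squares lower bounds for the cost of connecting
network with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal connecting network problem asks for a graph with prescribed vertex
degrees that minimizes the flow-weighted sum of distances. For $\Delta$-regular
networks of order $n$, with $\Delta\ge3$ fixed, the sum of all flows is a trivial
lower bound that is always within a factor $O(\log n)$ of the optimum. We prove that
the sum-of-squares hierarchy of semidefinite relaxations of the standard
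multicommodity formulation improves this guarantee by at most a constant factor, even
at degree $n^{1-\varepsilon}$. This result is unconditional. We then show that any
polynomial-time lower bound or algorithm with guarantee $o(\log n)$ would detect
correlation between two sparse random graphs in a range where this is conjectured to
be intractable. Under a one-sided form of that conjecture, the logarithmic factor is
unavoidable even for algorithms that may multiply the degrees and the number of
vertices by any constant.

\medskip\noindent
\emph{Keywords:} optimal connecting network, demand-aware network design,
semidefinite programming, integrality gap, graph alignment.

\noindent
Math Subject Classification: 05C12, 05C80, 68Q17, 68R10, 90C22, 90C35
\end{abstract}

\section{Introduction}

Throughout the article a \emph{network} is a connected simple graph on the set of
\emph{terminals} $V=\{1,\dots,n\}$. A \emph{flow matrix} $A=(\mu_{ij})$ is symmetric
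and non-negative, and the \emph{cost} of a network $G$ is
\begin{equation}
C_A(G):=\sum_{i<j}\mu_{ij}\,d_G(i,j),
\end{equation}
where $d_G(i,j)$ is the shortest-path distance. In the \emph{optimal connecting
network} (OCN) problem the cost is minimized over a given set of admissible networks.

Goubko and Kuznetsov \cite{GK} built a semidefinite lower bound for the case of trees
with a given degree sequence. They proposed to look for bounds of better guaranteed
quality, and they named the extension to networks with loops (that is, cycles) as the
main direction for further work.

We study the basic case with loops. The admissible set is the set $\Omega(n,\Delta)$
of all $\Delta$-regular networks, where $\Delta\ge3$ is fixed and $\Delta n$ is even.
Let $C_A^*$ be the optimal cost. The total flow $|A|:=\sum_{i<j}\mu_{ij}$ is a trivial
lower bound, and a network built around a balanced tree, with no regard to the flows,
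shows that $C^*_A\le2|A|\log n$ for large $n$ (logarithms are binary unless the base
is shown). The question is whether any tractable bound or heuristic has a guarantee of
smaller order. We give three negative answers.

\begin{enumerate}
\item For every $\varepsilon>0$, the sum-of-squares relaxation of degree
$n^{1-\varepsilon}$ of the standard multicommodity program can be $\Omega(\log n)$
times smaller than $C^*_A$ (Theorem~\ref{th_sos}). No complexity assumption is used.

\item Every polynomial-time lower bound or heuristic loses a factor $\Omega(\log n)$,
provided that detection of correlation between two sparse random graphs is intractable
for at least one choice of parameters at which their intersection has a giant
component (Theorem~\ref{th_poly}).

\item Under a stronger, one-sided form of this hypothesis, the loss persists for
heuristics that may use $Kn$ vertices and degrees up to $K$, for any constant $K$
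(Theorem~\ref{th_relaxed}).
\end{enumerate}

The proofs share one idea. A network of bounded degree is described by $O(n\log n)$
bits, while a random pair of terminals carries about $\log n$ bits. So a network cannot
provide short routes for more than $O(n)$ random pairs. Many more pairs can be served
if their routes overlap in some hidden way. We construct flows for which these two
situations are hard to tell apart.

\section{Literature}\label{sec_lit}

\subsection{Connecting trees and demand-aware networks}

For flow matrices of rank one whose weights are monotone in degrees, the optimal tree
is built by a generalized Huffman algorithm \cite{G16}. The bound of \cite{GK} reduces
general flows to this case, using the fact that the distance matrix of a tree is
conditionally negative semidefinite. Finding an optimal binary tree is NP-hard
\cite{BMPAS}, and a constant-factor approximation is known when the flows themselves
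form an unweighted tree \cite{KKNS}.

The version with loops and an upper bound on degrees is known as \emph{bounded network
design}. Avin, Mondal, and Schmid \cite{AMS} proved an entropy lower bound and matched
it for sparse flows by networks whose degrees are a multiple of the average degree of
the flow graph. Figiel, Korhonen, Olver, and Schmid \cite{FKOS} proved that exact
optimization is NP-hard for every fixed degree. They also gave a constant-factor
approximation for the variant with an unlimited number of additional vertices, and
pointed to the lack of approximation algorithms that respect the given resources. Our
estimates of the optimal cost are counting arguments of the kind used in \cite{FKOS} to
show that a fixed topology loses a factor $\Omega(\log\log n)$.

\subsection{Semidefinite hierarchies}

The sum-of-squares, or Lasserre, hierarchy \cite{Las} assigns to a 0--1 program a
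sequence of increasingly strong semidefinite relaxations. It dominates the
Sherali--Adams and Lov\'asz--Schrijver hierarchies \cite{Lau}. Grigoriev \cite{Gri} and
Schoenebeck \cite{Sch} showed that it needs linear degree to refute expanding systems
of parity equations. This was extended to pairwise independent constraints in
\cite{BCK,KMOW}.

We need such a statement for equations over a large symmetric group
(Lemma~\ref{lem_pe}). In substance it is a special case of \cite{KMOW}. We include a
short proof, which uses the local orthogonalization of \cite{BCK,KMOW} and a functional
of the pseudo-calibration type \cite{BHKKMP}. Our contribution in
Section~\ref{sec_sos} is the passage from these equations to networks. The networks
used there are close relatives of the graph lifts of \cite{AL}.

\subsection{Random quadratic assignment}\label{sec_align}

If the topology is fixed, OCN becomes a quadratic assignment problem \cite{GK}. A much
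studied random version of the latter is the alignment of correlated graphs \cite{PG}.
Let $\ER(m,p)$ be the random graph on $m$ vertices with edge probability $p$, and fix
rational numbers $\lambda>0$ and $s\in(0,1)$. An \emph{independent pair} $(R_1,R_2)$
consists of two independent copies of $\ER(m,\lambda s/m)$. To obtain a
\emph{correlated pair}, draw a parent graph from $\ER(m,\lambda/m)$, let $R_1$ and
$R_2$ keep each of its edges independently with probability $s$, and relabel $R_2$ by a
uniformly random hidden permutation $\pi$.

\begin{definition}
Consider a randomized test that accepts an independent pair with probability $o(1)$ as
$m\to\infty$. It achieves \emph{strong detection} if it accepts a correlated pair with
probability $1-o(1)$. It achieves \emph{one-sided detection} if the latter probability
does not tend to zero.
\end{definition}

With unlimited time, strong detection is possible whenever $\lambda s^2>1$ (see
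\cite{WXY,Feng}). A polynomial-time test is known for $s^2>\alpha$, where
$\alpha\approx0.338$ is Otter's constant \cite{MWXY}. For $s^2<\alpha$ strong detection
is conjectured to be intractable, and this is supported by lower bounds for low-degree
polynomials \cite{DDL}. Li \cite{Li} argues, from a strengthening of the low-degree
conjecture, that one-sided detection is intractable there as well. These statements are
unproved, and below they serve only as hypotheses. The practice of deriving
inapproximability from average-case hypotheses goes back to Feige \cite{Fei}.

\section{Trivial lower bound}

\begin{definition}
A lower bound $LB$ has \emph{quality} $Q(n)$ if $LB(A)\le C_A^*\le Q(n)\,LB(A)$ for all
flow matrices of sufficiently large order $n$.
\end{definition}

If a heuristic always finds a network of cost at most $Q(n)C^*_A$, then this cost
divided by $Q(n)$ is a lower bound of quality $Q(n)$. Hence a limitation on all
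polynomial-time lower bounds is also a limitation on heuristics.

The following simple fact is the benchmark for the rest of the article.

\begin{theorem}\label{th_trivial}
The lower bound $|A|$ has quality $2\log n$.
\end{theorem}
\begin{proof}
Join each vertex $i\ge2$ to $\lfloor i/2\rfloor$. This tree has degrees at most $3$ and
diameter at most $2\log n$. For $n\ge5\Delta^2$ it extends to a network in
$\Omega(n,\Delta)$ by Lemma~\ref{lem_complete} of the Appendix.
\end{proof}

\begin{definition}
For an integer $K\ge\Delta$, a \emph{$K$-relaxed network} is any graph with at most $Kn$
vertices, including the terminals, and with degrees at most $K$. It may be
disconnected, in which case some distances are infinite.
\end{definition}

Every admissible network is $K$-relaxed.

\section{Semidefinite lower bounds}\label{sec_sos}

The standard multicommodity program has 0--1 variables $x_{uv}=x_{vu}$ for the edges of
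the network and $y^{ij}_{uv}$ for the arcs of the route from $i$ to $j$, where $i<j$
and $u\ne v$. The cost $C^*_A$ is the minimum of
\begin{equation}\label{eq_obj}
c_A(x,y):=\sum_{i<j}\mu_{ij}\sum_{u\ne v}y^{ij}_{uv}
\end{equation}
under the constraints
\begin{equation}\label{eq_constr}
\sum_vx_{uv}=\Delta,\qquad y^{ij}_{uv}\le x_{uv},\qquad
\sum_v\bigl(y^{ij}_{uv}-y^{ij}_{vu}\bigr)=[u=i]-[u=j].
\end{equation}

\begin{definition}
The \emph{sum-of-squares bound} $LB_\ell(A)$ is the supremum of the numbers $L$ such
that $c_A-L$ coincides, on all 0--1 solutions of (\ref{eq_constr}), with a sum of
squares of polynomials of degree at most $\ell$.
\end{definition}

This definition allows free use of all valid equations. The slack of each inequality in
(\ref{eq_constr}) is $0$ or $1$, and so equals its own square. Therefore $LB_\ell$ is at
least as strong as the Lasserre relaxation of order $\ell$.

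We first construct a family of short routes that is much larger than the underlying
graph, although every small subfamily has little overlap. Let $Y$ be an $8$-regular
graph and let $k\ge1$. A \emph{leg} is a non-backtracking walk of length $k$, and its
last vertex is its \emph{foot}. For each vertex $u$ and each edge at $u$, exactly
$7^{k-1}$ legs leave $u$ along this edge. Number them arbitrarily from $1$ to $7^{k-1}$.
A \emph{spider} with center $u$ consists of the eight legs that leave $u$ and have the
same number. Each leg belongs to exactly one spider.

\begin{lemma}\label{lem_spider}
For every $k$ there is $\gamma>0$ such that, for all large $m$, some connected
$8$-regular graph $Y$ on $m$ vertices has the following properties. Each spider has
eight distinct feet, and each set $F$ of at most $\gamma m$ spiders has at least $6|F|$
distinct feet.
\end{lemma}
\begin{proof}
Put $\eta:=1/(18k^27^{k-1})$. For some $\gamma'>0$, a random $8$-regular graph is, with
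probability $1-o(1)$, connected and such that any $v\le\gamma'm$ vertices span at most
$(1+\eta/2)v$ edges \cite[Section 4.6]{HLW}. With probability bounded away from zero its
girth is at least $2/\eta$ \cite[Chapter 9]{JLR}. Let $Y$ have all these properties. Its
girth exceeds $2k$, so the feet of a spider are distinct. A connected subgraph with
$v\le\gamma'm$ vertices that contains a cycle becomes a tree after the deletion of at
most $\eta v/2+1\le\eta v$ edges.

Let $|F|\le\gamma m$, where $\gamma:=\gamma'/(9k)$. The union of the spiders in $F$ has
at most $9k|F|$ vertices, so it becomes a forest after the deletion of at most
$9k\eta|F|$ edges. An edge lies on at most $2k7^{k-1}$ legs. Hence at most $|F|$ of the
$8|F|$ legs are destroyed.

Root each tree of the forest. In each spider at most one leg begins by going to the
parent of the center. Every other surviving leg goes downwards all the way, and so is
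determined by its foot. There are at least $6|F|$ such legs.
\end{proof}

Now let $\Gamma$ be a finite group. Consider a system of equations in
$g=(g_1,\dots,g_m)\in\Gamma^m$ in which equation $j$ reads
\begin{equation}\label{eq_word}
g_{v_8}\cdots g_{v_2}g_{v_1}=\tau_j.
\end{equation}
Here $\tau_j\in\Gamma$, and the eight distinct coordinates $v_1,\dots,v_8$ depend on $j$
and form a set $P_j$. For a set $F$ of equations let $U(F):=\bigcup_{j\in F}P_j$. A real
function on $\Gamma^m$ is a \emph{function of $S$} if it depends only on the coordinates
in $S$. It has \emph{degree at most $r$} if it is a sum of functions of sets of size at
most $r$.

\begin{lemma}\label{lem_pe}
Let $r\ge8$ be an integer, and let $|U(F)|\ge6|F|$ whenever $|F|\le4r$. Then for any
right-hand sides $\tau_j$ there is a linear functional $\PE$ on the real functions on
$\Gamma^m$ such that
\begin{enumerate}
\item[(a)] $\PE[1]=1$;
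\item[(b)] $\PE[f]\ge0$ if $f$ is a function of $P_j$ that is non-negative whenever
equation $j$ holds;
\item[(c)] $\PE[f^2]\ge0$ if $f$ has degree at most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\E$ denote the mean over uniformly random $g$. Put
\[
\varphi_j:=|\Gamma|\cdot[\text{equation $j$ holds}]-1,\qquad
\varphi_F:=\prod_{j\in F}\varphi_j,\qquad
\PE[f]:=\sum_{|F|\le4r}\E[f\varphi_F].
\]
Call a coordinate \emph{private} for $F$ if it occurs in exactly one equation of $F$.
Any seven variables of (\ref{eq_word}) determine the eighth uniquely, so the mean of
$\varphi_F$ over a private coordinate is zero. If $|F|\le4r$, then at most
$8|F|-|U(F)|\le2|F|$ coordinates of $U(F)$ are not private, and so at least $4|F|$ are
private. This gives (a).

\emph{Closure.} For each set $T$ of at most $r$ coordinates choose a largest set $F_T$
of equations such that
\[
|F_T|\le4r\quad\text{and}\quad|U(F_T)\setminus T|\le5|F_T|.
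\]
Then $6|F_T|\le|T|+5|F_T|$, so $|F_T|\le r$. The set $X_T:=T\cup U(F_T)$ therefore has at
most $6r$ elements. Let
\[
w_T:=\prod_{j\in F_T}(1+\varphi_j)=\sum_{F'\subseteq F_T}\varphi_{F'}.
\]
This is a non-negative function of $X_T$, and it vanishes unless all equations of $F_T$
hold.

\emph{Transfer to the closure.} Write $X=X_T$. Let $h$ be a function of $X$, and let $f$
be a function of a set $S$ with $|S|\le r$. For $F$ disjoint from $F_T$ with $|F|\le4r$,
let $f_F$ be the mean of $f\varphi_F$ over the coordinates outside $X$. If $f_F\ne0$,
then all private coordinates of $F$ lie in $X\cup S$. Hence $4|F|\le7r$ and
$|F\cup F_T|<3r$. So for these $F$ the restriction on size in the definition of $\PE$
admits $F\cup F'$ for every $F'\subseteq F_T$, and
\begin{equation}\label{eq_transfer}
\PE[hf]=\sum_F\E[h\,w_Tf_F].
\end{equation}

Suppose that $f_F\ne0$ and $F\ne\emptyset$. The maximality of $F_T$ gives
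$|U(F)\setminus X|>5|F|$. It follows that $|U(F)\cap X|<3|F|$. It also follows that more
than $3|F|$ private coordinates lie outside $X$, and all of them belong to $S$. Thus
$|U(F)\cap X|<|S\setminus X|$. Since $f_F$ is a function of $(S\cup U(F))\cap X$, it
depends on fewer than $|S|$ coordinates. The remaining term $f_\emptyset$ is a function
of $S\cap X$. We conclude that
\begin{equation}\label{eq_smaller}
\text{if $S\not\subseteq X$, each $f_F$ is a function of fewer than $|S|$ coordinates
of $X$.}
\end{equation}
For $f=1$ and $S=\emptyset$ the same argument leaves only $F=\emptyset$, so
\begin{equation}\label{eq_local}
\PE[h]=\E[h\,w_T]\quad\text{for every function $h$ of $X_T$.}
\end{equation}
If $T=P_j$, then $j\in F_T$ by maximality, and (\ref{eq_local}) gives (b).

\emph{Orthogonalization.} Order the sets of at most $r$ coordinates linearly so that
smaller sets come first. Let $\mathcal{L}_T$ be the span of the functions of those sets
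$S\subseteq X_T$ that precede $T$. By (\ref{eq_local}), the form $\PE[hh']$ is positive
semidefinite on the functions of $X_T$. Hence for every function $f$ of $T$ there is
$f^\perp\in f+\mathcal{L}_T$ that is orthogonal to $\mathcal{L}_T$.

In fact $f^\perp$ is orthogonal to every function of every set $S$ that precedes $T$.
For $S\subseteq X_T$ this holds by construction. For other $S$ it follows from
(\ref{eq_transfer}) and (\ref{eq_local}), because by (\ref{eq_smaller}) all transferred
terms belong to $\mathcal{L}_T$.

By descending induction along the order, every $f$ of degree at most $r$ can be written
as $\sum_Tf_{(T)}^\perp$, where $f_{(T)}$ is a function of $T$. The summand
$f_{(S)}^\perp$ is a sum of functions of $S$ and of earlier sets, so the summands are
pairwise orthogonal. Therefore
$\PE[f^2]=\sum_T\E[(f_{(T)}^\perp)^2w_T]\ge0$.
\end{proof}

\begin{theorem}\label{th_sos}
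For all integers $K\ge\Delta\ge3$ and every $\varepsilon\in(0,1)$ there are constants
$c,C>0$ such that, for infinitely many $n$, some non-zero flow matrix $A$ of order $n$
has the following properties:
\begin{enumerate}
\item[(i)] every $K$-relaxed network has cost at least $c\,|A|\log n$;
\item[(ii)] $LB_\ell(A)\le C|A|$ for all $\ell\le n^{1-\varepsilon}$.
\end{enumerate}
In particular, the bound $LB_\ell$ with $\ell\le n^{1-\varepsilon}$ does not have quality
$o(\log n)$.
\end{theorem}
\begin{proof}
Fix $k$ with $7^{k-1}\ge300\Delta K^2/\varepsilon$. For large $m$ take $Y$ and $\gamma$
from Lemma~\ref{lem_spider}. Let $B:=\lceil m^{\varepsilon/2}\rceil$, and let $\Gamma$ be
the group of all permutations of $\mathbb{Z}_B$.

\emph{Networks.} For $g\in\Gamma^m$ define a graph on the triples $(v,z,a)$, where $v$ is
a vertex of $Y$, $z\in\mathbb{Z}_B$, and $a\in\mathbb{Z}_{12}$. Its edges are as follows.
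\begin{itemize}
\item The edges from $(v,z,a)$ to $(v,z,a+1)$ form a $12$-cycle, called the \emph{cell}
$(v,z)$.
\item The vertex $(v,z,3)$ is joined to $(v,z+1,9)$.
\item The eight positions $a\notin\{0,3,6,9\}$ are assigned to the eight edges of $Y$ at
$v$. For each edge $vv'$ of $Y$ and each $z$, the corresponding positions of the cells
$(v,z)$ and $(v',z)$ are joined.
\item The vertex $(v,z,0)$ is joined to $(v,g_v(z),6)$.
\end{itemize}
This graph is simple and cubic. Let $G(g)$ be its Cartesian product with the complete
graph on $\Delta-2$ vertices, and identify the triples with one layer of the product.
Then $G(g)\in\Omega(n,\Delta)$, where $n=12(\Delta-2)mB$. The edges of the first three
kinds and the edges between layers form a connected spanning subgraph $G_0$ that does
not depend on $g$.

\emph{Flows.} Choose $\tau_j\in\Gamma$ independently and uniformly for each spider $j$.
If $j$ has center $u$, add a unit flow between $(u,z,0)$ and $(u,\tau_j(z),6)$ for every
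$z$. This defines $A$, and
\begin{equation}\label{eq_total}
|A|=7^{k-1}mB\ge25K^2n/\varepsilon .
\end{equation}

\emph{Proof of (i).} Fix a $K$-relaxed network. By adding isolated vertices we may assume
that its vertex set is $\{1,\dots,Kn\}$. Call a unit flow \emph{short} if its ends are at
distance at most $\frac12\log_KB-1$. A ball of this radius has at most $\sqrt B$
vertices. So $b$ specified unit flows of one spider are all short with probability at
most
\[
B^{b/2}\,\frac{(B-b)!}{B!}\le\bigl(e/\sqrt B\bigr)^{b}.
\]
Different spiders are independent. Hence, for large $m$, at least half of the unit flows
are short with probability at most
\[
2^{|A|}\bigl(e/\sqrt B\bigr)^{|A|/2}\le B^{-|A|/5}\le B^{-5K^2n/\varepsilon},
\]
where we used (\ref{eq_total}). Since $Kn\le m^2\le B^{4/\varepsilon}$, there are at most
$(Kn)^{K^2n}\le B^{4K^2n/\varepsilon}$ networks to consider. So the $\tau_j$ can be
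chosen in such a way that in every $K$-relaxed network fewer than half of the unit flows
are short. As $\log B=\Omega(\log n)$, this gives (i).

\emph{Proof of (ii).} Associate with spider $j$ the equation (\ref{eq_word}) in which
$v_1,\dots,v_8$ are its feet. Consider the following walk in $G(g)$ from $(u,z,0)$, where
$u$ is the center of $j$. It follows the first leg to the cell $(v_1,z)$, crosses to the
cell $(v_1,g_{v_1}(z))$, and returns along the leg to the cell $(u,g_{v_1}(z))$. Then it
does the same for the other seven legs in turn, and it stops at position $6$. The walk
makes $8(2k+1)$ moves between cells, so its length is at most $56(2k+1)+6\le174k$. It
depends only on the coordinates in $P_j$. If equation $j$ holds, it ends at
$(u,\tau_j(z),6)$.

For each $g$ define a 0--1 solution $Z(g)=(x,y)$ of (\ref{eq_constr}). Let $x$ describe
$G(g)$. For each pair of terminals with positive flow fix one spider $j$ that contributes
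to this flow. If equation $j$ holds, route the pair along a shortest path within the walk
just described, with ties broken by a fixed rule. In all other cases, and for all other
pairs, use a fixed path in $G_0$. Each component of $Z(g)$ depends on at most eight
coordinates of $g$.

By Lemma~\ref{lem_spider} we may apply Lemma~\ref{lem_pe} with
$r=\lfloor\gamma m/4\rfloor$. Since $n=O(m^{1+\varepsilon/2})$, we have $8\ell\le r$ for
large $m$. Suppose that $c_A-L=\sum_ip_i^2$ on all 0--1 solutions, where
$\deg p_i\le\ell$. Each $p_i(Z(g))$ has degree at most $r$, so (a) and (c) give
$L\le\PE[c_A(Z(g))]$. The length of the route of a pair with positive flow is a function
of $P_j$ that is at most $174k$ whenever equation $j$ holds. By (a) and (b),
$\PE[c_A(Z(g))]\le174k|A|$.
\end{proof}

\begin{note}
Theorem~\ref{th_sos} remains valid if the program is extended by any variables each of
which is determined by the ball of radius $\frac{\varepsilon}{10}\log n$ around one
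vertex. An example is the distance matrix truncated at this radius. In $G(g)$ such a
variable depends on $O(n^{0.3\varepsilon})$ coordinates of $g$, and
$n^{1-0.7\varepsilon}=o(m)$, so the same proof applies.
\end{note}

\begin{note}
The flow graph in Theorem~\ref{th_sos} has bounded degrees, so these flows are served at
cost $|A|$ once the permitted degree is a large enough constant. This agrees with
\cite{AMS,FKOS}: the degree of the flow graph is chosen after $K$.
\end{note}

\section{Lower bounds computable in polynomial time}\label{sec_poly}

We now turn to arbitrary efficient methods. Let $R$ be a graph whose vertices are
distributed among \emph{groups} numbered $1,\dots,q$, where $q\le n$. In the \emph{flow
matrix of $R$}, the entry $\mu_{xy}$ for distinct $x,y\le q$ is the number of edges
between groups $x$ and $y$, and all other entries are zero. The first lemma below turns a
sparse routing of $R$ into a cheap admissible network. The second shows that no cheap
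network exists if $R$ is random and has too many edges. We write $d_F(w)$ for the degree
of $w$ in $F$.

\begin{lemma}\label{lem_route}
Let $F$ be a multigraph whose vertex set contains that of $R$ and is divided into $q$
groups of at most $M$ vertices. For each edge of $R$ choose a path in $F$ between its
ends, and let $\nu(w)$ be the number of chosen paths that contain $w$. If $\Delta n$ is
even and
\begin{equation}\label{eq_room}
n\ge\frac{2|E(F)|}{\Delta-2}+q+5\Delta^2,
\end{equation}
then the flow matrix $A$ of $R$ satisfies
$C^*_A\le2M\sum_w\bigl(\nu(w)^2+d_F(w)^2\bigr)$.
\end{lemma}
\begin{proof}
Let $d_x$ and $\nu_x$ be the sums of $d_F(w)$ and of $\nu(w)$ over group $x$. Arrange $V$
in a cycle so that each terminal $x\le q$ starts its own arc of
$\lfloor d_x/(\Delta-2)\rfloor+1$ vertices, the arcs being disjoint. By (\ref{eq_room}),
at least $5\Delta^2$ vertices remain outside the arcs. Distribute the $d_x$ edge ends of
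group $x$ over its arc, at most $\Delta-2$ to a vertex. Add the corresponding edges to
the cycle, omitting repeated edges and edges with equal ends. Lemma~\ref{lem_complete}
extends the result to a network $G\in\Omega(n,\Delta)$.

If $F$ has an edge between groups $x$ and $y$, then $d_G(x,y)\le d_x+d_y+1$. Summing
along the chosen paths, we get
\[
C_A(G)\le\sum_x\nu_x(2d_x+1)\le\sum_x(2\nu_x^2+d_x^2).
\]
It remains to apply the Cauchy--Schwarz inequality within each group.
\end{proof}

\begin{lemma}\label{lem_random}
Fix integers $K\ge3$ and $M,t\ge1$, and reals $D>0$ and $\eta\in(0,1/2)$. Let $R$ be the
disjoint union of $t$ independent copies of $\ER(m,D/m)$, with vertices divided in
advance into $q$ groups of at most $M$ vertices. Let $A$ be its flow matrix, let
$q\le N=O(m)$, and put
\[
b:=\frac{(K/2-1)N+q}{1-2\eta}.
\]
With probability $1-o(1)$, every graph $G$ with at most $N$ vertices, including
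$1,\dots,q$, and with degrees at most $K$ satisfies
\[
C_A(G)\ge\bigl(|E(R)|-b\bigr)\,\eta\log_Km.
\]
\end{lemma}
\begin{proof}
Note that $b=\Theta(m)$. We may assume that $G$ has exactly $N$ vertices. The distances
between the terminals $1,\dots,q$ are determined by the isomorphism class of $G$ and by
the positions of these terminals in it. By Lemma~\ref{lem_count} of the Appendix, the
number of possibilities is at most
\[
2^{O(m)}N^{(K/2-1)N+q}=2^{O(m)}m^{(1-2\eta)b}.
\]
Fix one of them. Call a pair of vertices of $R$ \emph{close} if their groups are at
distance at most $\eta\log_Km$. A ball of this radius has at most $2m^\eta$ vertices, so
there are $O(m^{1+\eta})$ close pairs. The number of close pairs that are edges of $R$ is
binomial with mean $\beta=O(m^\eta)$. It reaches $b$ with probability at most
$(e\beta/b)^b\le2^{O(m)}m^{-(1-\eta)b}$.

The total failure probability is thus at most $2^{O(m)}m^{-\eta b}=o(1)$. Outside this
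event, every $G$ leaves at least $|E(R)|-b$ edges of $R$ that are not close.
\end{proof}

We use three standard facts about $\ER(m,D/m)$ with constant $D$, each valid with
probability $1-o(1)$ (see \cite{JLR}). The number of edges is $(D/2+o(1))m$. The sum of
squared degrees is $O(m)$. If $D>1$, then in the largest component the number of edges
exceeds the number of vertices by at least $\gamma m$, where $\gamma>0$ depends only on
$D$.

\begin{theorem}\label{th_poly}
Let $\Delta\ge3$ and $\lambda s^2>1$. There is $c>0$, depending on $\Delta$, $\lambda$,
and $s$, such that any polynomial-time lower bound of quality $c\log n$ yields a
polynomial-time test that achieves strong detection for the parameters $(\lambda,s)$.
\end{theorem}
\begin{proof}
Put $D:=\lambda s$. Let $\gamma\le D/2$ be a constant as above for the graph
$\ER(m,\lambda s^2/m)$, and fix a positive rational $\delta\le\gamma/10$. Given
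$(R_1,R_2)$, let $R$ be their disjoint union. Divide its vertices in a fixed way into $q$
groups of at most $M$ vertices, where the constant $M$ is so large that
$\Delta q\le\delta m$ for large $m$. Choose an even $n$ with
\[
(\Delta/2-1)\,n=(D-5\delta)m+O(1),
\]
and let $A$ be the flow matrix of $R$. The estimates below hold with probability
$1-o(1)$. For both kinds of pairs, $|E(R)|=(D+o(1))m$.\emph{Independent pair.} Apply Lemma~\ref{lem_random} with $K=\Delta$, $t=2$, and $N=n$.
We have $(\Delta/2-1)n+q\le(D-4\delta)m$, so $b\le(D-2\delta)m$ for a small constant
$\eta$. Hence $C^*_A\ge\delta\eta\,m\log_\Delta m$.

\emph{Correlated pair.} The parent edges kept by both graphs form a copy of
$\ER(m,\lambda s^2/m)$ inside $R_1$. Let $I$ be its largest component. Obtain $F$ from
$R$ by deleting the edges of $\pi(I)$ from $R_2$ and adding the edge $u\pi(u)$ for each
vertex $u$ of $I$. Then
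\[
|E(F)|\le(D-\gamma+o(1))m\le(D-9\delta)m,
\]
so (\ref{eq_room}) holds. Route a deleted edge $\pi(u)\pi(v)$ along the path
$\pi(u),u,v,\pi(v)$, and every other edge of $R$ along itself. Then
$d_F(w)\le d_R(w)+1$ for all $w$, and both $\nu(u)$ and $\nu(\pi(u))$ are at most
$d_R(u)+d_R(\pi(u))$. By Lemma~\ref{lem_route}, $C^*_A\le Cm$ for some constant $C$.

The test accepts if $LB(A)\le Cm$. It accepts a correlated pair. For an independent pair
we have $LB(A)\ge\delta\eta\,m\log_\Delta m/(c\log n)$, which exceeds $Cm$ if $c$ is
small, because $n=\Theta(m)$.
\end{proof}

\begin{note}
A polynomial-time bound of quality $o(\log n)$ would therefore give strong detection in
the entire region $\lambda s^2>1$, including arbitrarily small $s$. If the conjecture of
Section~\ref{sec_align} holds at even one point of this region, then
Theorem~\ref{th_trivial} is optimal up to a constant factor.
\end{note}

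\begin{note}
Lemma~\ref{lem_random} requires neither regularity nor connectivity. So
Theorem~\ref{th_poly} also holds for bounded network design, where $\Delta$ is only an
upper bound on degrees.
\end{note}

\section{Heuristics with additional resources}\label{sec_relaxed}

In the last proof the hidden permutation saves only a part of the edges, and a heuristic
with larger degrees could do without this saving. To deal with such heuristics we cover
many graphs almost entirely by permuted copies of a single one.

\begin{theorem}\label{th_relaxed}
Let $K\ge\Delta\ge3$, let $t:=20K^2$, and let $\lambda s^2\ge t(2\ln t+1)$. There is
$c>0$ with the following property. If a polynomial-time heuristic returns a $K$-relaxed
network of cost at most $c\,C^*_A\log n$ for every flow matrix $A$ of sufficiently large
order $n$, then some polynomial-time test achieves one-sided detection for the parameters
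$(\lambda,s)$.
\end{theorem}
\begin{proof}
Put
\[
D:=\lambda s,\qquad p:=\frac Dm,\qquad\kappa:=\frac{1-s}{1-p},\qquad
h:=\Bigl\lceil\frac{2\ln t}{s}\Bigr\rceil .
\]
For large $m$ we have $\kappa\le1-s/2$, so $\kappa^h\le1/t$. The assumption on
$\lambda s^2$ gives $th\le D$ and $t+1\le D$. Define $\sigma_j\in[0,1]$ by
\begin{equation}\label{eq_sigma}
(1-\sigma_j)(1-\kappa^{j+1}p)=1-\kappa^js .
\end{equation}

Let $H$ be a graph on $m$ vertices. A random graph of \emph{level $j$} over $H$ is the
union of the following independent graphs on a common set of $m$ vertices:
\begin{itemize}
\item for each $i=0,\dots,j-1$, a uniformly relabeled copy of $H$ in which every edge is
kept with probability $\sigma_i$;
\item a \emph{remainder} drawn from $\ER(m,\kappa^jp)$.
\end{itemize}
Draw $H$ from $\ER(m,p)$. Let $R$ be the disjoint union of $t$ graphs of levels
$j_1,\dots,j_t\in\{0,\dots,h\}$ over $H$, independent given $H$. Take single vertices as
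groups, choose an even $n=8Dm+O(1)$, and let $A$ be the flow matrix of $R$. We say that
the heuristic \emph{succeeds} if it returns a $K$-relaxed network of cost less than
$m\log_Km$.

\emph{All levels equal $0$.} The $t$ graphs are independent copies of $\ER(m,p)$. Apply
Lemma~\ref{lem_random} with $N=Kn$ and $\eta=1/4$. We have
$b\le K^2n=(8K^2D+o(1))m$, whereas $|E(R)|=(10K^2D+o(1))m$ with probability $1-o(1)$. So
the heuristic succeeds with probability $o(1)$.

\emph{All levels equal $h$.} Let $F$ consist of $H$, placed on $m$ new vertices, the $t$
remainders, and $th$ perfect matchings, one for each relabeling, that join the vertices
of $H$ to their images. With probability $1-o(1)$,
\[
|E(F)|\le(1+t\kappa^h+o(1))\frac{Dm}2+thm\le3Dm .
\]
The number of vertices of $F$ is $(t+1)m\le Dm$, so (\ref{eq_room}) holds. Every edge of
$R$ either lies in a remainder or can be routed through one edge of $H$ and two matching
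edges. A vertex $w$ of $H$ lies on at most $th\,d_H(w)$ of these paths. A vertex $w$ of
$R$ lies on $d_R(w)$ of them, and $d_R(w)$ is at most its degree in the remainder plus
the degrees of its $h$ preimages in $H$. Lemma~\ref{lem_route} gives $C^*_A=O(m)$ with
probability $1-o(1)$. So, if $c$ is small, the heuristic succeeds with probability
$1-o(1)$.

\emph{The test.} Pass from the first case to the second in $th$ steps, each raising one
level by one. The number of steps does not depend on $m$. Hence there is a step such that
the probability of success is $o(1)$ before it and does not tend to zero after it. Let
this step raise the level of graph number $a$ from $j$ to $j+1$.

Given $(R_1,R_2)$, the test puts $H:=R_1$ and generates $R$ with the levels that precede
this step, with one change. The remainder of graph number $a$ is obtained from $R_2$ by
keeping each edge with probability $\kappa^j$. The test accepts if the heuristic succeeds.

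For an independent pair this remainder is a copy of $\ER(m,\kappa^jp)$ independent of
$H$, so $R$ is distributed as before the step. For a correlated pair, condition on $R_1$
and $\pi$. The edges of $R_2$ are then independent, with probability $s$ inside $\pi(H)$
and $\kappa p$ outside it. After thinning, these probabilities become $\kappa^js$ and
$\kappa^{j+1}p$. By (\ref{eq_sigma}), graph number $a$ has level $j+1$, so $R$ is
distributed as after the step. Thus the test achieves one-sided detection.
\end{proof}

\begin{note}
Suppose that one-sided detection is intractable for some fixed $s>0$ and arbitrarily
large constants $\lambda$. Then the conclusion applies to every constant $K$. By
\cite{FKOS}, it fails if the number of additional vertices is unlimited.
\end{note}

\section{Conclusion}

For regular networks of fixed degree at least three, the total flow estimates the optimal
cost within a logarithmic factor. We have shown that the order of this factor is not
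improved by the sum-of-squares relaxations of the multicommodity program up to degree
$n^{1-\varepsilon}$. Under a hypothesis on correlated random graphs it is not improved by
any polynomial-time method, and under a stronger hypothesis a constant-factor increase of
degrees and of the number of vertices does not help either. Within these limits, a lower
bound of better guaranteed quality for networks with loops has to use special structure
of the flows, such as the closeness to rank one exploited for trees in \cite{GK}.

Theorems~\ref{th_poly} and \ref{th_relaxed} are reductions from an average-case problem,
and we do not prove NP-hardness of the logarithmic factor. Theorem~\ref{th_sos} does not
cover every semidefinite program of polynomial size. Both questions are left open. All our
constructions use a linear number of independent loops, so the results say nothing about
connecting trees.

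\appendix

\section{Properties of graphs with bounded degrees}

\begin{lemma}\label{lem_complete}
Let $H$ be a simple graph on $n$ vertices with degrees at most $\Delta$. If $\Delta n$ is
even and $\Delta n-2|E(H)|\ge5\Delta^2$, then $H$ is contained in a simple
$\Delta$-regular graph on the same vertices.
\end{lemma}
\begin{proof}
Among the simple graphs on these vertices that contain $H$ and have degrees at most
$\Delta$, let $G$ have the most edges. Its vertices of degree less than $\Delta$ are
pairwise adjacent, so there are at most $\Delta$ of them. Hence
$\Delta n-2|E(G)|\le\Delta^2$, and $G$ has at least $2\Delta^2$ edges outside $H$.

Suppose that $G$ is not $\Delta$-regular. Choose two vertices $x,y$ of degree less than
$\Delta$. If there is only one such vertex, then by parity its degree is at most
$\Delta-2$, and we take $x=y$. Fewer than $2\Delta^2$ edges meet the set formed by $x$,
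$y$, and their neighbors. So some edge $uv$ outside $H$ avoids this set. Replacing $uv$
with $xu$ and $yv$ increases the number of edges, a contradiction.
\end{proof}

\begin{lemma}\label{lem_count}
For $K\ge3$, the number of isomorphism classes of graphs with $N$ vertices and degrees at
most $K$ does not exceed $(16(K+1))^NN^{(K/2-1)N}$.
\end{lemma}
\begin{proof}
A connected component with $v$ vertices consists of a spanning tree and at most
$(K/2-1)v+1$ further edges. The tree can be specified as one of at most $4^v$ rooted plane
trees, which also numbers its vertices. Orient the further edges arbitrarily. They are
determined by the list of out-degrees, for which there are at most $(K+1)^v$ choices, and
by the list of heads, for which there are at most
$v^{(K/2-1)v+1}\le2^vN^{(K/2-1)v}$ choices. We multiply these bounds over the components
and note that there are at most $2^N$ lists of component sizes.
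\end{proof}

\end{document}
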